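# Certifying Goal-Reaching Values from Mean-Square Reachability Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

ReQRL (Yamada, Pence and Singh, 2026) trains a goal-conditioned critic with mean-square penalties on a dynamical Hamiltonian and a boundary condition. Its value approximation theorem assumes more: the true reachable set, a uniformly small residual, and a Lipschitz critic gradient. We extend that theorem to averaged residuals and semiconcave critics. For continuous-time systems with smooth walls, we then obtain a guarantee for decoupled, estimated reachability. In dimension $n$, let $L$ bound the critic's curvature from above and let $E$ be the integral of the $p$-th power of the residual. If $L^nE$ is small, the residual contributes at most a constant times $(L^{n-1}E)^{1/(p+n-1)}$ to the error at every state. Both this rate and the threshold on $L^nE$ are optimal up to constants. The guarantee applies in mazes with loops, where we show that the earlier hypotheses fail for small horizons and goal regions.

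## 1 Introduction

In goal-conditioned reinforcement learning (GCRL), a critic $d_\theta(s,g)$ estimates the minimum time $d^*(s,g)$ needed to reach a goal. Quasimetric methods learn it from local constraints on transitions (Wang et al., 2023) or gradients (Giammarino and Qureshi, 2026). ReQRL (Yamada et al., 2026) constrains the gradient through the motions available over a horizon $\tau$. Theorem B.4 of that paper bounds the resulting error by

$$|d_\theta-d^*|\le\Big(\epsilon+\frac{L\rho^2}{2\tau}\Big)d^*+\beta. \tag{1}$$

Here $\epsilon$ bounds the residual at every state outside a goal region, $L$ is a Lipschitz constant for the critic gradient, $\rho$ bounds the displacements, and $\beta$ is the error on the goal region.

Three gaps separate (1) from training. First, the loss controls an average, and an optimal path has measure zero. Second, the loss uses estimated dynamics and a boundary penalty in place of the true reachable set. Third, $d^*$ has creases wherever two routes around an obstacle tie, and a critic with a Lipschitz gradient cannot reproduce them.

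**This paper.** Our question is: *how large can the value error be at the worst state when the constraints hold only on average?* The main difficulty is that greedy trajectories may concentrate where the residual is large. We avoid this by constructing a family of descents whose evaluation points never concentrate.

We contribute **(a)** an extension of (1) to averaged residuals and one-sided curvature bounds (Theorem 1), **(b)** a bound for decoupled reachability without the term $L\rho^2/(2\tau)$ (Theorem 2), and **(c)** matching lower bounds, together with a separation from (1) in mazes with loops (Theorem 3 and Proposition 4).

## 2 Background

**Goal-reaching costs.** We use the deterministic minimum-time setting of Yamada et al. on $\mathcal S\subseteq\mathbb R^n$. Feasible controls can be concatenated and split at supported times, and $d^*$ is finite. Fix a goal $g$, and write $f=d_\theta(\cdot,g)$ and $d^*=d^*(\cdot,g)$. The set $\mathcal R_\tau(s)\neq\emptyset$ consists of the displacements produced by feasible controls of duration $\tau$. Its Hamiltonian is

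$$H_\tau(s,q)=\frac1\tau\sup_{\delta\in\mathcal R_\tau(s)}\langle-q,\delta\rangle-1.$$

As in their theorem, a goal region $\mathcal B_g\supseteq\{d^*\le\tau\}$ is given, with $|f-d^*|\le\beta$ on it. Displacements from states outside $\mathcal B_g$ have length at most $\rho>0$.

**Critic regularity.** Throughout, $f:\mathbb R^n\to[0,\infty)$ is $K$-Lipschitz. A nonnegative $K$-Lipschitz function on $\mathcal S$ always has such an extension. We call $f$ *$L$-semiconcave* on an open set if $f-L|x|^2/2$ is concave along every segment in that set. A minimum of functions with $L$-Lipschitz gradients has this property.

We write $\mathbb B_h$ for the open ball of radius $h$ about the origin, and $|\cdot|$ for both Euclidean length and Lebesgue measure. The exponent $p\in[1,\infty)$ is fixed. Proofs of the numbered results are in Appendix B.

## 3 Going from Pointwise to Averaged Residuals

**Example.** Consider a point moving at unit speed in the plane, with goal $0$. The critic $f(x)=\min\{|x|,|x-x_0|\}$ has zero residual almost everywhere, yet it predicts zero cost at $x_0$. An averaged loss cannot see the convex tip at $x_0$. In contrast, the crease of the true value behind an obstacle is concave. Semiconcavity excludes the first singularity and permits the second.

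**What replaces the uniform residual?** For $h>0$, let $\Omega_h$ be the union of the sets $[y,y+\delta]+\mathbb B_h$ over $y\in\mathcal S\setminus\mathcal B_g$ and $\delta\in\mathcal R_\tau(y)$. We ask that, for some Borel function $r\geq 0$ and almost every $x$,

$$|H_\tau(y,\nabla f(x))|\le\epsilon+r(x)\quad\text{for all }y\in\mathcal S\setminus\mathcal B_g\text{ with }|x-y|<h. \tag{2}$$

Put $\bar L=\max\{L,nK/h\}$. If $\nabla f$ is $L$-Lipschitz on $\Omega_h$, one may take $\bar L=L$ instead. Define

$$\eta=\epsilon+\frac{Lh\rho}{\tau}+\frac{\bar L\rho^2}{2\tau},\qquad \bar r=\frac{\|r\|_{L^p}}{|\mathbb B_h|^{1/p}},\qquad \gamma=1-\eta-\bar r. \tag{3}$$

**Theorem 1 (Averaged residuals under true reachability).** *Suppose that $f$ is $L$-semiconcave on $\Omega_h$, that (2) holds, and that $\gamma>0$. For $s\in\mathcal S$, put $T=d^*(s)$ and $\kappa=(K+2L\rho T/\tau)h$. Then*

$$|f(s)-T|\le\eta T+\beta+4\kappa+2\bar r\Big(\tau+\frac{6\kappa}{\gamma}\Big)^{1/p}T^{1-1/p}. \tag{4}$$

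*The upper bound on $f(s)-T$ also holds without semiconcavity, with $L=0$ and $\bar L=nK/h$.*

To recover (1), suppose that its residual hypothesis holds and that $\nabla f$ is $L$-Lipschitz on some $\Omega_{h_0}$. For $h\le h_0$, condition (2) then holds with $r=0$ and with $\epsilon+Lh\rho/\tau$ in place of $\epsilon$. Letting $h\downarrow0$ in (4) gives (1) with the same constants.

## 4 Decoupling: A Guarantee for Interior and Boundary Penalties

**Setting up the dynamics.** Assume now that $\dot s=F(s,a)$, with $a$ in a compact set $\mathcal A$. The map $F$ is continuous on $\mathbb R^n\times\mathcal A$, bounded by $M$, and $\Lambda$-Lipschitz in $s$. Each set $F(s,\mathcal A)$ is convex.

The learner uses nonempty compact sets $\widehat{\mathcal R}(s)$, such as fitted zonotopes, with Hamiltonian $\widehat H$. We measure their error in Hausdorff distance:

$$\mu=\sup_{s\in\mathcal S}\operatorname{dist}_{\rm H}\big(\tau^{-1}\operatorname{conv}\widehat{\mathcal R}(s),\,F(s,\mathcal A)\big).$$

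Freezing the state in $F$ changes a displacement over time $\tau$ by at most $\Lambda M\tau^2/2$. The unconstrained reachable set $\mathcal R^{\rm dyn}_\tau$ therefore has $\mu\le\Lambda M\tau/2$. For state-independent dynamics it has $\mu=0$ at every horizon.

**Setting up the boundary.** Let $\mathcal S$ be the closure of a bounded connected $C^2$ domain. Let $\varphi$ be the signed distance to its boundary, negative inside, and put $\nu=\nabla\varphi$. Choose $b_0\in(0,1/2]$ so that $\varphi$ is $C^2$ on $\{|\varphi|\le2b_0\}$. On this set we assume the inward-pointing condition of Soner (1986):

$$\min_{a\in\mathcal A}\nu(s)^\top F(s,a)\le-\iota<0.$$

Fix a band width $b\in(0,b_0]$ and let

$$U=\{x\in\mathcal S^\circ:\operatorname{dist}(x,\mathcal S\setminus\mathcal B_g)<b\}.$$

Let $\widehat\delta(x)$ be any displacement attaining the supremum in $\widehat H(x,\nabla f(x))$, and put $\omega=2KM/\iota$. The combined residual, which we assume measurable, is

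$$\operatorname{Res}(x)=|\widehat H(x,\nabla f(x))|+\omega\,\mathbf 1\{\varphi(x)\ge-b\}\,\big(\nu(x)^\top\widehat\delta(x)/\tau\big)_+ . \tag{5}$$

Its two terms measure violations of the interior constraint and of the anisotropic boundary constraint of Yamada et al. For any tolerance $\epsilon\ge0$, including zero, define

$$E=\int_U(\operatorname{Res}-\epsilon)_+^p\,dx,\qquad \eta_0=\epsilon+(K+\omega)\mu .$$

**Theorem 2 (Value approximation under decoupled reachability).** *There are $c,C>0$, depending only on $n,p,K,M,\Lambda,\iota,b_0$ and $\mathcal S$, with the following property. If $f$ is $L$-semiconcave on $U$, with $L\ge1/b$, $\eta_0\le1/2$ and $L^nE\le c$, then every $s\in\mathcal S$ satisfies*

$$|f(s)-d^*(s)|\le\eta_0\,d^*(s)+\beta+C\big(1+d^*(s)\big)\big(L^{n-1}E\big)^{1/(p+n-1)}. \tag{6}$$

*The upper bound on $f-d^*$ also holds without semiconcavity, with $L=1/b$.*

Curvature now enters only through its product with the residual. If $\operatorname{Res}\le\epsilon$ almost everywhere, the error is at most $\eta_0d^*+\beta$, however large $L$ is. For planar critic coordinates and fixed $L$, a root-mean-square residual $e$ contributes $O(e^{2/3})$.

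*Remark.* The implementation of ReQRL simplifies the boundary constraint to $\nu^\top\nabla f\ge0$. When $\widehat{\mathcal R}$ is the Euclidean ball of radius $\tau$, this suffices to control (5), because

$$(-\nu^\top q)_+/|q|\le(-\nu^\top q)_++\big||q|-1\big|.$$

For zonotopes it does not. Take $F=(a_1+a_2,a_2)$ with $a\in[-1,1]^2$ on the ellipse $x_1^2/\ell^2+x_2^2\le1$, with goal $0$. The critic $f=|x_1|/2$ satisfies the interior and simplified boundary constraints exactly, and $\beta\le2$ on $\mathcal B_g=\{|x_1|\le1\}$. But $d^*=\max\{|x_1-x_2|,|x_2|\}$, so the error at $(\ell,0)$ is $\ell/2$.

## 5 From Training Losses to Value Certificates

In this section we also assume that $d_\theta(g,g)=0$ and that $d^*$ is bounded. Constants may depend on this bound. The value error is then always at most a constant.

**Mean-square loss.** Suppose that $K,L,\beta$ are valid for every goal. Suppose also that, given the goal, states are sampled with density at least a fixed positive constant on $U$. Put $\mathcal L=\mathbb E_{s,g}[\mathbf 1_U\operatorname{Res}^2]$. Then

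$$\mathbb E_g\sup_s|d_\theta(s,g)-d^*(s,g)|\le\beta+C\Big(\mu+(L^{n-1}\mathcal L)^{1/(n+1)}+L^n\mathcal L\Big).$$

Indeed, apply (6) to each goal with $p=2$ and $\epsilon=0$. When a smallness condition fails, the constant bound on the error is at most $C(\mu+L^nE)$. Jensen's inequality gives the claim.

**Held-out states.** Fix a trained critic and a goal. Let $\epsilon$ be the largest residual among $N$ independent uniform samples from $U$. The set $\{\operatorname{Res}>\epsilon\}$ occupies more than a fraction $t$ of $U$ with probability at most $(1-t)^N$. Moreover, $\operatorname{Res}$ is bounded by a constant when $\eta_0\le1/2$. Applying (6) with $p=1$, we get for $N\ge CL^n\log(1/\zeta)$, with probability at least $1-\zeta$,

$$\sup_s|f(s)-d^*(s)|\le\beta+C\Big(\epsilon+\mu+\big(L^{n-1}\log(1/\zeta)/N\big)^{1/n}\Big).$$

**Critics with convex kinks.** For any $K$-Lipschitz critic, the Moreau envelope $\min_y\{f(y)+L|x-y|^2/2\}$ is $K$-Lipschitz, $L$-semiconcave, and within $K^2/(2L)$ of $f$. Evaluating (5) on this envelope therefore certifies $f$ itself, at an additional cost of $K^2/L$.

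## 6 Worst-Case Mazes

**Matching lower bounds.** Theorem 2 is already sharp for a point with box-constrained velocity in a corridor.

**Theorem 3 (Sharpness).** *For every $n\ge2$ there is a smooth convex domain with the following property. Take $F(s,a)=a\in[-1,1]^n$, $\widehat{\mathcal R}=\mathcal R_\tau^{\rm dyn}$, $\tau\le2$ and $b=b_0$. For every $L\ge1/b$, each of the following is achieved by a critic that is $L$-semiconcave on $U$ and has $K=1$ and $\epsilon=\mu=\beta=0$:*

*(a) for any given $t\in(0,1/2]$, error at least $t$ with $L^{n-1}E\le C_nt^{p+n-1}$;*

*(b) error at least $5$ with $L^nE\le2$.*

Thus the worst error for a residual budget $E$ has order $(L^{n-1}E)^{1/(p+n-1)}$ when $L^nE\le c$, and order one when $L^nE\ge2$. These critics vanish at $g$, so each is the goal slice of the quasimetric $(f(s)-f(s'))_+$.

**Mazes with loops.** Allowing concave creases changes which environments can be certified.

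**Proposition 4.** *Let $F(s,a)=a$ with $|a|\le1$. Let $\mathcal S$ be as in Section 4, with $D=\operatorname{dist}(g,\partial\mathcal S)>0$, and let $\tau$ be sufficiently small.*

*(a) If $\mathcal S$ is not contractible, no critic satisfies the hypotheses of Theorem B.4 of Yamada et al. with $\mathcal B_g\subseteq\{d^*\le D/8\}$, $\beta\le D/8$ and $\epsilon+L\rho^2/(2\tau)\le1/2$.*

*(b) For any such $\mathcal S$, contractible or not, take $\mathcal B_g=\{d^*\le D/8\}$ and $\widehat{\mathcal R}=\mathcal R^{\rm dyn}_\tau$. There are critics and band widths satisfying the hypotheses of Theorem 2 for which the right side of (6) tends to zero uniformly.*

## 7 Related Work

**Quasimetric value recovery.** Wang et al. (2023) recover values by maximizing distances under transition constraints. Giammarino and Qureshi (2026) give an Eikonal analogue for isotropic motion on convex sets, under a uniform gradient bound. Our starting point is the theorem of Yamada et al. (2026). We keep their division of the argument into a near-optimal path for the upper bound and a descent for the lower bound.

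**Residual-based error bounds.** Liu (2026) obtains relative error bounds for smooth neural value functions from pointwise residuals. Krishnan and Duraiswami (2025) bound generalization error for smooth neural Eikonal solvers, and Bokanowski et al. (2026) use residuals of monotone discretizations.

We take the idea of pairing semiconcavity with an integrated residual from Lin and Tadmor (2001). They prove $L^1$ error bounds for Cauchy problems with strictly convex Hamiltonians; see also Basti and Camilli (2026). Guermond and Popov (2008) prove convergence of $L^1$ residual minimization for stationary planar equations. Theorem 2 gives a sharp uniform rate and allows state constraints and nonsmooth, noncoercive Hamiltonians. We are not aware of an earlier bound with this rate. Its case $E=0$ is close to classical verification arguments.

**Tools from optimal control.** Lemma B.1 combines linear perturbations, as in Jensen (1988), with translations, as in Krylov (2000). Its exchange argument is the two-point monotonicity argument familiar from optimal transport. The inward shift in Lemma B.3 follows Soner (1986), and regularization by Moreau envelopes is standard. Proposition 4(a) adapts the classical topological obstruction to smooth navigation functions (Koditschek and Rimon, 1990).

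## 8 Conclusion

Averaged reachability constraints control the value at every state once the critic's curvature is bounded from above. This remains true when the dynamics are estimated and feasibility is imposed by a separate anisotropic boundary penalty. In that setting, Theorems 2 and 3 determine the worst-case dependence on residual and curvature up to constants.

# Appendix

## A Limitations and Future Work

Theorem 2 needs continuous-time dynamics, smooth walls and an inward velocity at every wall. The last condition excludes, for example, a car parallel to a wall. Theorem 1 needs none of these, but it retains a linearization term and evaluates the critic slightly outside $\mathcal S$.

Both theorems keep the goal error $\beta$. In Section 4, taking $\mathcal B_g=\{d^*\le\tau\}$ and $f(g)=0$ gives $\beta\le\max\{1,KM\}\tau$ automatically.

We do not show that training finds a critic with small loss and curvature. Our lower bounds use box controls, and better rates may hold for strictly convex velocity sets.

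## B Theoretical Analysis

We begin with the selection rule that prevents concentration. It evaluates the critic at translates of a finite set of states and adds a linear tilt proportional to the translation.

**Lemma B.1 (Selection without concentration).** *Let $Y\subset\mathbb R^n$ be finite, nonempty and ordered, and fix $s\in\mathbb R^n$. For $z\in\mathbb B_h$, let $y(z)$ be the first minimizer over $Y$ of*

$$f(y+z)-Lz^\top(y-s). \tag{7}$$

*Suppose that $f$ is $L'$-semiconcave, with $L'<L$, on an open set containing every ball $y(z)+\mathbb B_h$. Then $z\mapsto y(z)+z$ is injective and preserves Lebesgue measure.*

*Proof.* The map is a translation on each of finitely many Borel sets, so it suffices to prove injectivity. Suppose that $y_1+z_1=y_2+z_2=x$, where $y_i=y(z_i)$. Put $v=y_1-y_2=z_2-z_1$. Comparing each minimizer with the other gives

$$f(x)-f(x-v)\le Lz_1^\top v,\qquad f(x)-f(x+v)\le-Lz_2^\top v .$$

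Adding these yields $f(x+v)+f(x-v)-2f(x)\ge L|v|^2$.

Since $x+v=y_1+z_2$ and $x-v=y_2+z_1$, the segment $[x-v,x+v]$ lies in $(y_1+\mathbb B_h)\cup(y_2+\mathbb B_h)$. Semiconcavity bounds the same second difference by $L'|v|^2$. Hence $v=0$. ∎

We now apply this rule at successive times. A fixed point can be selected only while the descent passes its level of $f$. This is what gives $n-1$ rather than $n$ in the final exponent.

**Lemma B.2 (Descent).** *Assume (2), and let $f$ be $L'$-semiconcave on $\Omega_h$ with $0\le L'<L$. Fix $s\in\mathcal S\setminus\mathcal B_g$ and an integer $N\ge1$. Define $\eta,\bar r,\gamma$ by (3), taking the norm of $r$ only over $s+\mathbb B_{N\rho+h}$, and assume $\gamma>0$. Put $\kappa=(K+LN\rho)h$.*

*Then some state $y$ is reachable from $s$ in a time $t\le N\tau$, with $t=N\tau$ or $y\in\mathcal B_g$, such that*

$$f(s)-f(y)\ge(1-\eta)t-4\kappa-\bar r\,(\tau+6\kappa/\gamma)^{1/p}\,t^{1-1/p}. \tag{8}$$

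*Proof.* Start with $Y_0=\{s\}$. Given $Y_k$, let $m_k(z)$ be the minimum of (7) over $Y_k$ and let $y_k(z)$ be the selected minimizer. Put $x_k(z)=y_k(z)+z$.

Stop if $k=N$ or if some $y_k(z)$ lies in $\mathcal B_g$. Otherwise, for each selected $y$, choose a finite net in $\mathcal R_\tau(y)$ whose mesh $\lambda>0$ satisfies $K\lambda\le(L-L')\rho^2/2$. Let $Y_{k+1}$ consist of all the resulting endpoints $y+\delta$. Every state of $Y_k$ is reachable in time $k\tau$ and lies within $k\rho$ of $s$. Denote the stopping index by $k_*$.

*Levels.* Let $J_k$ be the average of $m_k$ over $\mathbb B_h$. On $Y_k$, expression (7) differs from $f(y)$ by at most $\kappa$. Thus $|m_k(z)-\min_{Y_k}f|\le\kappa$, and so $|m_k(z)-J_k|\le2\kappa$. Expression (7) also differs from $f(y+z)$ by at most $\kappa$. Therefore

$$|f(x_k(z))-J_k|\le3\kappa,\qquad |f(y_k(z))-J_k|\le3\kappa,\qquad J_0\le f(s)+\kappa. \tag{9}$$

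*One step.* Let $k<k_*$. Lemma B.1 applies, so for almost every $z$ the critic is differentiable at $x=x_k(z)$ and (2) holds there. The net at $y_k(z)$ then contains a displacement $\delta$ with

$$\nabla f(x)^\top\delta\le-\tau(1-\epsilon-r(x))+K\lambda.$$

Use $y_k(z)+\delta$ as a competitor in $Y_{k+1}$. Semiconcavity gives

$$m_{k+1}(z)\le m_k(z)+\nabla f(x)^\top\delta+\tfrac12L'\rho^2+Lh\rho\le m_k(z)-\tau(1-\eta-r(x)).$$

Let $r_k$ be the average of $r(x_k(z))$ over $\mathbb B_h$. Jensen's inequality, Lemma B.1 and (9) give

$$r_k^p\le\frac1{|\mathbb B_h|}\int_{s+\mathbb B_{N\rho+h}}r^p\,\mathbf 1\{|f-J_k|\le3\kappa\}\,dx\le\bar r^p. \tag{10}$$

Consequently,

$$J_k-J_{k+1}\ge\tau(1-\eta-r_k)\ge\gamma\tau. \tag{11}$$

*Summation.* By (11), each $x$ satisfies $|f(x)-J_k|\le3\kappa$ for at most $1+6\kappa/(\gamma\tau)$ indices. Summing (10) gives

$$\sum_{k<k_*}\tau r_k^p\le(\tau+6\kappa/\gamma)\,\bar r^p.$$

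With $t=k_*\tau$, Hölder's inequality bounds $\sum_{k<k_*}\tau r_k$ by $\bar r(\tau+6\kappa/\gamma)^{1/p}t^{1-1/p}$. Choose $y=y_{k_*}(z)$, in $\mathcal B_g$ if possible. Summing (11) and using (9) proves (8). ∎

We will combine descents with the following observation. Let $0\le\eta\le1$, and suppose that $y$ is reachable from $s$ in time $t$. If $t\ge d^*(s)$ or $y\in\mathcal B_g$, then

$$f(y)+(1-\eta)t\ge(1-\eta)d^*(s)-\beta. \tag{12}$$

In the first case this follows from $f\ge0$. In the second it follows from $f(y)\ge d^*(y)-\beta$ and $d^*(s)\le t+d^*(y)$.

**Proof of Theorem 1.** We may assume $s\notin\mathcal B_g$, so that $T>\tau$.

*Lower bound.* The bound is continuous in $L$, so we may increase $L$ slightly and apply Lemma B.2. Take $N=\lceil T/\tau\rceil\le2T/\tau$. Then (8) and (12) give the claim.

*Upper bound.* Let $f_h(y)$ be the average of $f$ over $y+\mathbb B_h$. Its gradient is the corresponding average of $\nabla f$. The symmetric difference of the balls at $y$ and $y'$ has measure at most $n|y-y'||\mathbb B_h|/h$, so $\nabla f_h$ is $(nK/h)$-Lipschitz. With any of the permitted choices of $\bar L$, it is therefore $\bar L$-Lipschitz along the segments defining $\Omega_h$.

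Take a feasible trajectory from $s$ to $g$ of duration $T_1$. Sample it at multiples of $\tau$, obtaining $y_0,y_1,\dots$. Let $y_N$ be the first sample in $\mathcal B_g$. It exists because the last sample has remaining time less than $\tau$.

Put $J_k=f_h(y_k)$, and let $r_k\le\bar r$ be the average of $r$ over $y_k+\mathbb B_h$. Taylor's inequality and (2) give, for $k<N$,

$$J_k-J_{k+1}\le\tau(1+\eta+r_k)\le2\tau. \tag{13}$$

For a level $\ell\in\mathbb R$, define $u(\ell)\geq0$ by

$$u(\ell)^p=\frac1{|\mathbb B_h|}\int r^p\,\mathbf 1\{\ell-2Kh\le f\le\ell+2\tau+2Kh\}\,dx.$$

Fubini's theorem gives $\int u^p\,d\ell=(2\tau+4Kh)\bar r^p$.

Suppose that $J_{k+1}<J_k$. Since $|f-J_k|\le2Kh$ on $y_k+\mathbb B_h$, we have $r_k\le u(\ell)$ for every $\ell\in[J_{k+1},J_k]$. By (13), the integral of $1/(1+\eta+u)$ over this interval is at most $\tau$.

If $J_N<J_0$, these intervals cover $I=[J_N,J_0]$, and $|I|\le2N\tau$. Using $(1+\eta)/(1+\eta+u)\ge1-u$ and Hölder's inequality, we obtain

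$$J_0-J_N\le(1+\eta)N\tau+\int_Iu\le(1+\eta)N\tau+2\bar r(\tau+2Kh)^{1/p}T_1^{1-1/p}.$$

The resulting bound is trivial if $J_N\ge J_0$. Finally, $f(s)\le J_0+Kh$ and $J_N\le T_1-N\tau+\beta+Kh$. Letting $T_1\downarrow T$ proves the upper bound. This part did not use semiconcavity. ∎

We turn to decoupled reachability. The next lemma converts (5) into condition (2) at an auxiliary horizon $\sigma$, which can be much shorter than the training horizon. Until the end of the proof of Theorem 2, $C$ denotes constants with the dependence stated in that theorem, and $r=\mathbf 1_U(\operatorname{Res}-\epsilon)_+$.

Choose a smooth, compactly supported field $\xi$ with $\nu^\top\xi\le-3$ on $\{|\varphi|\le b_0\}$. Such a field is obtained by cutting off and mollifying $-4\nu$. Put

$$\Psi(x)=x+h\xi(x),\qquad \tilde f=f\circ\Psi.$$

For small $h$, the map $\Psi$ is a $2$-Lipschitz diffeomorphism with Jacobian at least $1/2$. In particular, $\tilde f$ is $2K$-Lipschitz and $|\tilde f-f|\le Ch$.

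**Lemma B.3 (From decoupled to true residuals).** *Let $L\ge1/b$, let $Lh$ be sufficiently small, and let $0<\sigma\le\min\{\tau,h/M\}$. Work at horizon $\sigma$, with $\rho=M\sigma$. Then $\tilde f$ satisfies (2) with $\eta_0+Ch$ in place of $\epsilon$ and $r\circ\Psi$ in place of $r$. If $f$ is $L$-semiconcave on $U$, then $\tilde f$ is $CL$-semiconcave on $\Omega_h$.*

*Proof.* Every $x\in\Omega_h$ is within $2h$ of $\mathcal S\setminus\mathcal B_g$. If $\varphi(x)\ge-b_0$, then $\varphi(\Psi(x))\le2h-3h+Ch^2<0$. Otherwise, $\varphi(\Psi(x))\le-b_0+Ch<0$. Since $Ch<1/L\le b$, it follows that $\Psi(\Omega_h)\subseteq U$.

Suppose that $f$ is $L$-semiconcave on $U$, and let $q$ be a supergradient at $\Psi(x)$. For $x'$ near $x$,

$$\tilde f(x')\le\tilde f(x)+q^\top D\Psi(x)(x'-x)+\tfrac12(4L+Ch)|x'-x|^2.$$

This holds at every $x\in\Omega_h$, which proves the semiconcavity claim.

For the residual, let $y\in\mathcal S\setminus\mathcal B_g$ and $|x-y|<h$. Suppose that $f$ is differentiable at $w=\Psi(x)$, as it is for almost every $x$. Put $q=\nabla f(w)$. Then $|w-y|\le Ch$ and $|\nabla\tilde f(x)-q|\le Ch$. Every element of $\mathcal R_\sigma(y)/\sigma$ is within $Ch$ of $F(w,\mathcal A)$. Hence

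$$H_\sigma(y,\nabla\tilde f(x))\le\widehat H(w,q)+K\mu+Ch. \tag{14}$$

For the reverse estimate, choose $v\in F(y,\mathcal A)$ within $\mu+Ch$ of $\widehat\delta(w)/\tau$. If $\varphi(y)<-h$, the constant control with initial velocity $v$ is feasible for time $\sigma$. In this case set $v'=v$.

Otherwise $w$ lies in the boundary band, and

$$\nu(y)^\top v\le e:=\big(\nu(w)^\top\widehat\delta(w)/\tau\big)_++\mu+Ch.$$

Choose $v_0\in F(y,\mathcal A)$ with $\nu(y)^\top v_0\le-\iota$. Let $C_1$ be such that $\nu^\top F(\cdot,a)$ changes by at most $C_1h$ within distance $h$ of $y$, for every action $a$. Set

$$\vartheta=\min\{1,(e+C_1h)/\iota\},\qquad v'=(1-\vartheta)v+\vartheta v_0\in F(y,\mathcal A).$$

For $C_1h\le\iota$, we have $\nu(y)^\top v'\le-C_1h$. Thus $\varphi$ does not increase for time $\sigma$ under the constant control with initial velocity $v'$, and this control is feasible. Moreover, $K|v'-v|\le2KM\vartheta\le\omega(e+C_1h)$.

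In both cases, some element of $\mathcal R_\sigma(y)/\sigma$ is within $Ch$ of $v'$. Therefore

$$H_\sigma(y,\nabla\tilde f(x))\ge-q^\top v'-1-Ch\ge-\operatorname{Res}(w)-(K+\omega)\mu-Ch.$$

Together with (14) and $\operatorname{Res}(w)\le\epsilon+r(w)$, this proves the lemma. ∎

To obtain the sharp power of $L$, we restart the descent after each time interval of length $1/L$ and adapt $h$ to the residual nearby.

**Proof of Theorem 2.** Put $\alpha=1/(p+n-1)$. We use $E$ only as an upper bound for $\int r^p$, so we may assume $E>0$ and obtain $E=0$ by a limit. For $0<A\le2E$, define

$$h(A)=C_2L^{-1}(L^nA)^\alpha.$$

With $h=h(A)$, we have $A/h^n=C_2^{-1/\alpha}(Lh)^{p-1}$. We can therefore fix $C_2=C_2(n,p)$ so that

$$\big(2A/|\mathbb B_h|\big)^{1/p}\le\tfrac18(Lh)^{1-1/p}. \tag{15}$$

Since $Lh\le C_2(2c)^\alpha$, choosing $c$ small makes $Lh$ as small as we need below.

*One interval.* Let $s'\in\mathcal S\setminus\mathcal B_g$, and suppose that

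$$E(s'):=\int_{s'+\mathbb B_{(M+1)/L}}r^p\le A.$$

Use Lemma B.3 with $h=h(A)$ and $\sigma=1/(LN)$. Then apply Lemma B.2 to $\tilde f$, starting from $s'$, with tilt constant $CL$ strictly above its semiconcavity constant. Take $N$ so large that $\sigma\le\min\{\tau,h,h/M\}$ and $\bar LM^2\sigma\le h$.

The map $\Psi$ sends $s'+\mathbb B_{M/L+h}$ into $s'+\mathbb B_{(M+1)/L}$. By a change of variables and (15), the parameters in Lemma B.2 satisfy

$$\eta\le\eta_0+CLh,\qquad \bar r\le\tfrac18(Lh)^{1-1/p},\qquad \gamma\ge\tfrac14,\qquad \kappa\le Ch.$$

For $t\le1/L$, we have $CLht\le Ch$ and $\bar rh^{1/p}t^{1-1/p}\le h$. Thus (8) provides a state $y$, reachable from $s'$ in a time $t\le1/L$, such that

$$f(s')-f(y)\ge(1-\eta_0)t-Ch(A). \tag{16}$$

Either $y\in\mathcal B_g$ or $t=1/L$. In the latter case, the decrease in (16) is at least $1/(4L)$.

*Lower bound.* Fix $s\notin\mathcal B_g$, and put $T=d^*(s)$ and $Q=\lceil LT\rceil$. Starting from $s_0=s$, apply (16) at $s_j$ with

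$$A_j=E(s_j)+E/Q\le2E,$$

and call the endpoint $s_{j+1}$. Stop on entering $\mathcal B_g$ or after $Q$ intervals.

The values of $f$ at successive starting points decrease by at least $1/(4L)$. If $x\in s_j+\mathbb B_{(M+1)/L}$, then $|f(x)-f(s_j)|\le K(M+1)/L$. Each $x$ therefore belongs to at most $1+8K(M+1)$ of these balls, and $\sum_jA_j\le CE$. Concavity of $A\mapsto A^\alpha$ now gives

$$\sum_jh(A_j)\le CL^{n\alpha-1}Q^{1-\alpha}E^\alpha=C(L^{n-1}E)^\alpha(Q/L)^{1-\alpha}\le C(1+T)(L^{n-1}E)^\alpha.$$

Either the final state lies in $\mathcal B_g$, or the elapsed time is $Q/L\ge T$. Summing (16) and applying (12) with $\eta_0$ proves the lower bound.

*Upper bound.* Take $h=h(E)$. Apply the last assertion of Theorem 1 to $\tilde f$ at a sufficiently small horizon $\sigma\le h$. By Lemma B.3 and (15), its parameters satisfy $\eta\le\eta_0+Ch$, $\kappa=2Kh$, $\gamma\ge1/4$ and $\bar r\le(Lh)^{1-1/p}/8$. The error of $\tilde f$ on $\mathcal B_g$ is at most $\beta+Ch$. Hence

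$$f(s)-T\le\eta_0T+\beta+C(1+T)L^{1-1/p}h.$$

Since $L\ge1$ and $\alpha\le1/p$,

$$L^{1-1/p}h=C_2L^{n\alpha-1/p}E^\alpha\le C_2(L^{n-1}E)^\alpha.$$

This proves the upper bound, without using semiconcavity. ∎

The lower bounds use two defects: a narrow valley with a slightly wrong slope, and a false minimum.

**Proof of Theorem 3.** Write $x=(x_1,x')$. Choose a smooth, even, convex function $\chi$ with $\chi=0$ on $[-6,6]$ and $\chi(7)=1$. Let

$$\mathcal S=\{|x'|^2+\chi(x_1)\le1\},\qquad g=0,\qquad \mathcal B_g=\mathcal S\cap\{|x_1|\le2\}.$$

Then $d^*=\|x\|_\infty$ and $\widehat H(x,q)=\|q\|_1-1$. On $U$ we have $|x_1|>1$, so $d^*=|x_1|$ there.

Choose the maximizer $\widehat\delta=-\tau\operatorname{sign}(\nabla f)$ coordinatewise, with $\operatorname{sign}0=0$. The signed distance is convex and even in each coordinate, so $x_j\nu_j\ge0$ in the band. Also, $\nu_1=0$ in the band when $|x_1|\le5$.

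In any dimension, define

$$\psi_\lambda(x)=\max_{\|q\|_1\le1}\{q^\top x-\lambda|q|^2/2\}.$$

Then $\psi_\lambda(0)=0$ and $\psi_\lambda\ge\max\{0,\|x\|_\infty-\lambda/2\}$. Its gradient is the Euclidean projection of $x/\lambda$ onto the unit $\ell^1$ ball. This gradient is $(1/\lambda)$-Lipschitz and has $\ell^1$ norm $\min\{1,\|x\|_1/\lambda\}$. Each of its coordinates is zero or has the sign of the corresponding coordinate of $x$.

(a) On $\mathcal S$, take

$$f(x)=d^*(x)-t\big(x_1-2-\psi_{t/L}(x')\big)_+.$$

This function is nonnegative and equals $d^*$ for $x_1\le2$. For $x_1>1$, it is the minimum of $x_1$ and $(1-t)x_1+2t+t\psi_{t/L}(x')$. It is therefore $L$-semiconcave on $U$. It is $1$-Lipschitz because $\|\nabla f\|_1\le1$ almost everywhere and $\mathcal S$ is convex.

The sign properties give $\nu^\top\widehat\delta\le0$ in the band. The interior residual is at most $t$, and it vanishes almost everywhere outside the tube $\{\|x'\|_1<t/L\}$. Thus $E\le C_nt^p(t/L)^{n-1}$. The error at $3e_1$ is $t$.

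(b) Take $f(x)=\min\{d^*(x),\psi_{1/L}(x-5e_1)\}$. This function is nonnegative, $1$-Lipschitz and $L$-semiconcave on $U$. On $\mathcal B_g$, the second entry is at least $3-1/(2L)>2$, so $f=d^*$ there.

The boundary residual again vanishes. Indeed, $\partial_1f$ can have the sign opposite to $x_1$ only for $0<x_1<5$, where $\nu_1=0$. The interior residual is at most $1$, and it vanishes almost everywhere outside $\{\|x-5e_1\|_1<1/L\}$. Hence $L^nE\le2^n/n!\le2$. The error at $5e_1$ is $5$. ∎

Finally, we compare the two sets of hypotheses in mazes with loops.

**Proof of Proposition 4.** (a) Suppose that such a critic exists. On $\mathcal B_g$ we have $f\le D/4$. By (1), the set $\{s\in\mathcal S:f(s)\le D/3\}$ lies in $\{d^*\le11D/12\}$, which is a Euclidean ball inside $\mathcal S$.

We claim that at each $s\in\mathcal S$ with $f(s)\ge D/3$ there is a vector $v$ with $\nabla f(s)^\top v<0$, and also $\nu(s)^\top v<0$ if $s\in\partial\mathcal S$. In the interior this follows from $H_\tau(s,0)=-1$.

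At a boundary point, failure would mean that $\nabla f(s)=-m\nu(s)$ for some $m\ge0$. For small $\tau$, the point $s'=s-\tau\nu(s)$ lies outside $\mathcal B_g$, and $\mathcal R_\tau(s')$ is the closed ball of radius $\tau$. Hence $|\nabla f(s')|\le3/2$ and $\rho\ge\tau$. The latter gives $L\tau\le1$, so $m\le5/2$. Every $\delta\in\mathcal R_\tau(s)$ satisfies $\nu(s)^\top\delta\le C\tau^2$, with $C$ depending only on $\mathcal S$. Thus $H_\tau(s,\nabla f(s))\le\frac52C\tau-1<-\frac12$ for small $\tau$. This contradicts the residual bound and proves the claim.

A partition of unity now gives a smooth field $X$ with $\nu^\top X\le0$ on $\partial\mathcal S$. Along its flow, $f$ is nonincreasing and decreases at rate at least one on $\{f\ge D/3\}$. The flow preserves $\mathcal S$ and carries it into the ball above in finite time. Therefore $\mathcal S$ is contractible, a contradiction.

(b) Intrinsic distances in $\mathcal S$ are at most $K_0$ times Euclidean distances, for some $K_0$. For large $m$, take $b=m^{-2}$, $L=m^2$ and

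$$f(x)=\min_{y\in\mathcal S}\{d^*(y)+m|x-y|^2/2\},\qquad x\in\mathcal S.$$

Every minimizer satisfies $|x-y|\le2K_0/m$. It follows that $f$ is $2K_0^2$-Lipschitz on $\mathcal S$. It is also nonnegative and $m$-semiconcave, and $0\le d^*-f\le K_0^2/(2m)$.

Let $x\in U$ be a point of differentiability, with minimizer $y$. Then $q=\nabla f(x)=m(x-y)$, and $y\ne g$ for large $m$. Minimality gives

$$d^*(y')\ge d^*(y)+q^\top(y'-y)-m|y'-y|^2/2\qquad(y'\in\mathcal S).$$

Letting $y'$ tend to $y$ along a shortest path from $y$ to $g$ shows that $|q|\ge1$. Using straight segments instead shows that $q^\top v\le1$ for every unit vector $v$ pointing strictly into $\mathcal S$ at $y$.

If $y$ is interior, this gives $|q|=1$. If $y\in\partial\mathcal S$, it gives $|q|\le1+(\nu(y)^\top q)_+$. Expanding $\varphi(x)\le0$ about $y$ shows that $\nu(y)^\top q\le C/m$. Thus $1\le|q|\le1+C/m$ in both cases.

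For $x$ in the band,

$$0\ge\varphi(y)\ge-b-\nu(x)^\top q/m-C/m^2,$$

so $-\nu(x)^\top q\le C/m$. Since $\widehat\delta/\tau=-q/|q|$, we conclude that $\operatorname{Res}\le C/m$ almost everywhere on $U$. Theorem 2 applies with $E=\mu=0$ and $\epsilon,\beta\le C/m$, and its bound is $O(1/m)$ uniformly on $\mathcal S$. ∎
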